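\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{HMC: a sharp lower bound on the acceptance rate when the number of time-steps is geometric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Hamiltonian Monte Carlo, the formula \(2\Phi(-\sqrt{\mu/2})\) predicts the acceptance rate from the expected energy error \(\mu\). It comes from a central limit theorem, but it is observed to be accurate where no such theorem is available. We prove a one-sided version that involves no limit. Suppose that the chain is at stationarity and that the number of time-steps is geometric on \(\{0,1,\dots\}\), or has any other law with nonnegative cosine transform. Then, for every positive target density, dimension, step-length and reversible volume-preserving integrator, the rejection rate is at most an explicit function \(R(\mu)\), which never exceeds \(1.04\) times the predicted rejection rate. The function \(R\) cannot be lowered at any \(\mu\). It is approached on smooth targets by a family of three-stage integrators that includes leapfrog (with steps grouped in threes), and for \(\mu\le 1/2\) the targets may be taken strongly log-concave. With a deterministic number of time-steps, the bound holds for products of an even number of identical factors and fails in general.
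\end{abstract}
{\small{\bf Keywords:} Hamiltonian Monte Carlo, acceptance rate, energy error, randomized durations, positive definite functions.}

\section{Introduction}

The Hamiltonian Monte Carlo (HMC) method of \citet{duane} generates proposals by integrating Hamilton's equations numerically, and accepts them with a probability determined by the error in the energy. Integrators for HMC are usually designed to make the expectation \(\mu\) of that error small \citep{blanes}, although the aim is to have few rejections. The two quantities are commonly linked through the formula of \citet{gupta},
\begin{equation}\label{eq:normal}
\E(a)\approx 2\Phi\big(-\sqrt{\mu/2}\big),
\end{equation}
in which \(a\) is the acceptance probability and \(\Phi\) the standard normal distribution function.

Formula \eqref{eq:normal} is exact for a normally distributed energy error. It was proved in the high-dimensional limit by \citet{beskos} for products of identical factors and by \citet{calvo} for Gaussian targets; \citet{dobson} treat a wide class of proposals on products of rescaled factors. \citet{calvo} also found experimentally that \eqref{eq:normal} is accurate for a Log-Gaussian Cox model and for alkane molecules with as few as 15 degrees of freedom, and they suggested that their Gaussian results may reflect the behaviour of far more general targets. This raises the question studied here: \emph{if nothing is assumed about the target, how far from \eqref{eq:normal} can the acceptance rate be?}

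Section~\ref{sec:hmc} fixes the notation and recalls the bound that follows from reversibility and volume preservation alone, an inequality known in information theory \citep{gilardoni,sason} and in stochastic thermodynamics \citep{salazar}. To our knowledge it is the best available bound in terms of \(\mu\) that holds for all targets, and it lies well below \eqref{eq:normal}: it guarantees \(26\%\) acceptance where the formula predicts \(41\%\). (Non-asymptotic estimates such as those of \citet{chen} are of a different nature, as they are expressed through bounds on derivatives of the log-density.)

Section~\ref{sec:bound} contains the first main result, Theorem~\ref{th:main}. The number of time-steps is often randomized in order to avoid periodicities \citep{mackenzie,rhmc}. We observe that a geometric number of time-steps makes a tilted version of the law of the energy error positive definite, and we solve exactly the extremal problem to which this leads. The result is an explicit bound that guarantees \(39\%\) acceptance in the example above. At every \(\mu\), the rejection rate is at most \(1.04\) times the value given by \eqref{eq:normal} (Theorem~\ref{th:compare}). Theorem~\ref{th:other} extends the bound to products of an even number of identical factors, with any law for the number of time-steps, and, asymptotically, to long integration legs of random length.

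Section~\ref{sec:sharp} contains the second main result, Theorem~\ref{th:sharp}, which shows that nothing more can be said. For each of the integrators compared by \citet{calvo}, leapfrog included, every pair of values allowed by the bound is approached on smooth targets, with a geometric number of three-stage steps. For \(\mu\le1/2\) the bound is approached even on strongly log-concave targets, so that \eqref{eq:normal} itself is not a lower bound in that class. With a deterministic number of time-steps, the weaker bound of Section~\ref{sec:hmc} is optimal.

Some of our tools have precedents. Proving inequalities by means of a positive definite auxiliary function is the linear programming method of \citet{delsarte} and \citet{cohn}. Proposals that define positive operators have been used in the study of convergence rates of Metropolis algorithms \citep{baxendale}. The extremal law is that of a difference of two independent variables, and for such differences there are related inequalities. \citet{plackett} bounded the mean absolute difference in terms of the standard deviation, with the same constant \(1/\sqrt3\) that appears below as \(\mu\downarrow0\), and \citet{khajavi} bounded the area under a ROC curve in terms of a Kullback--Leibler divergence. Theorem~\ref{th:main} does not assume that the energies at the two ends of a leg are independent.

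Three limitations should be kept in mind. All results refer to the chain at stationarity, and say nothing about mixing. The number of time-steps has to be independent of the state, which excludes NUTS. Finally, the experiments of \citet{calvo} keep the number of time-steps fixed and perturb the step-length, and that form of randomization does not by itself meet our hypotheses.

\section{Hamiltonian Monte Carlo}\label{sec:hmc}

Let \(\pi(\theta)\propto e^{-V(\theta)}\) be a positive density on \(\R^d\). We write \(z=(\theta,p)\) and
\[
H(z)=V(\theta)+\tfrac12p^TM^{-1}p+\mbox{constant},
\]
where \(M\) is the mass matrix and the constant makes \(e^{-H}\) a probability density. One time-step of the integrator is a measurable bijection \(\psi\) of \(\R^{2d}\). We assume only that \(\psi\) preserves volume and is reversible, i.e.\ \(S\circ\psi\circ S=\psi^{-1}\) with \(S(\theta,p)=(\theta,-p)\). No smoothness, stability or accuracy is required.

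At stationarity \(z\) has density \(e^{-H}\). The number of time-steps \(L\in\{0,1,\dots\}\) is deterministic or is drawn independently of \(z\). The energy error and the acceptance probability are
\[
\Delta H=H(\psi^L(z))-H(z),\qquad a=\min(1,e^{-\Delta H}),
\]
and our subject is the relation between the expected energy error and the rejection rate,
\[
\mu=\E(\Delta H),\qquad r=1-\E(a).
\]
In this notation \eqref{eq:normal} reads \(r\approx R_0(\mu)\), where
\[
R_0(\mu)=1-2\Phi\big(-\sqrt{\mu/2}\big)=\erf(\sqrt\mu/2).
\]

It is convenient to work with the measure \(m\) on \(\R\) defined by
\begin{equation}\label{eq:m}
\int f(y)\,m(dy)=\E\big(e^{-\Delta H/2}f(\Delta H/2)\big),
\end{equation}
so that \(\Delta H/2\) has law \(e^y\,m(dy)\). The next lemma restates a well-known symmetry of the energy error \citep{acta}.

\begin{lemma}\label{le:sym}
The measure \(m\) is even, \(\int\cosh y\,m(dy)=1\), and
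\begin{equation}\label{eq:rmu}
r=\int\sinh|y|\,m(dy),\qquad \mu=2\int y\sinh y\,m(dy)\in[0,\infty].
\end{equation}
\end{lemma}
\emph{Proof.} Conditionally on \(L\), the right-hand side of \eqref{eq:m} is
\[
\int e^{-[H(z)+H(\psi^L(z))]/2}\,f\big([H(\psi^L(z))-H(z)]/2\big)\,dz.
\]
The volume-preserving involution \(S\circ\psi^L\) interchanges the two energies, and so \(m\) is even. Now
\[
1=\int e^y\,m(dy),\qquad \E(a)=\int e^{-|y|}\,m(dy),\qquad \mu=\int 2ye^y\,m(dy),
\]
and it remains to replace each integrand by its even part. \(\square\)
\smallskip

We call \emph{admissible} any even measure \(m\) with \(\int\cosh y\,m(dy)=1\), and define \(r(m)\) and \(\mu(m)\) by \eqref{eq:rmu}. Under the probability measure \(\cosh y\,m(dy)\), these are the means of \(\tanh|y|\) and \(2y\tanh y\). Jensen's inequality then gives the known bound mentioned in the introduction,
\begin{equation}\label{eq:old}
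2r\artanh r\le\mu,
\end{equation}
with equality only if \(|y|\) is constant on the support of \(m\).

\section{A lower bound for the expected acceptance rate}\label{sec:bound}

\subsection{A positivity property}

For admissible \(m\) we set \(\widehat m(t)=\int\cos(ty)\,m(dy)\); note that \(|\widehat m|\le1\). The hypothesis on the number of time-steps is that, for some \(\delta\ge0\),
\begin{equation}\label{eq:hyp}
\E\big(\cos(L\alpha)\big)\ge-\delta\qquad\mbox{for all }\alpha\in\R.
\end{equation}
Here are some examples.
\begin{itemize}
\item If \(\prob(L=j)=(1-q)q^j\), \(j\ge0\), the expectation is the real part of \((1-q)/(1-qe^{i\alpha})\), and \eqref{eq:hyp} holds with \(\delta=0\). Unless stated otherwise, this is what we mean by \emph{geometric}.
\item If \(L\) is geometric on \(\{1,2,\dots\}\) with mean \(\bar L\), the minimum occurs at \(\alpha=\pi\) and \(\delta=1/(2\bar L-1)\).
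\item If \(L=|J-J'|\), with \(J,J'\) independent and identically distributed integers, the expectation is \(|\E(e^{iJ\alpha})|^2\) and \(\delta=0\). Triangular laws are of this form.
\end{itemize}

\begin{lemma}\label{le:pos}
For each \(t\in\R\) there is a probability measure \(\sigma_t\) on \((-\pi,\pi]\), which does not depend on the law of \(L\), such that
\begin{equation}\label{eq:spectral}
\widehat m(t)=\int\E\big(\cos(L\alpha)\big)\,\sigma_t(d\alpha).
\end{equation}
In particular, \eqref{eq:hyp} implies \(\widehat m\ge-\delta\).
\end{lemma}
\emph{Proof.} The function \(f_t=e^{-(1-it)H/2}\) has unit norm in \(L^2(\R^{2d},dz)\), and the operator \(Uf=f\circ\psi\) is unitary on that space because \(\psi\) preserves volume. By \eqref{eq:m},
\[
\widehat m(t)=\E\,{\rm Re}\int (U^Lf_t)(z)\,\overline{f_t(z)}\,dz.
\]
By the spectral theorem the integral equals \(\int e^{iL\alpha}\sigma_t(d\alpha)\), where \(\sigma_t\) is the spectral measure of \(f_t\). \(\square\)

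\subsection{Arbitrary targets}

For \(D>0\) define
\begin{equation}\label{eq:param}
Z_D=D+\sinh D,\quad
\mu_D=\frac{2(D\cosh D-\sinh D)}{Z_D},\quad
r_D=\frac{\cosh D-1+\mu_D/2}{Z_D}.
\end{equation}
We have
\[
\frac{d\mu_D}{dD}=\frac{2}{Z_D^2}\Big(D^2\sinh D+(\sinh D-D)(1+\cosh D)\Big)>0,
\]
and \(\mu_D\) runs from \(0\) to \(\infty\). The relations
\[
R(\mu_D)=r_D,\qquad R(0)=0
\]
therefore define a continuous function \(R\) on \([0,\infty)\), smooth for \(\mu>0\).

\begin{theorem}\label{th:main}
Consider HMC at stationarity, with any positive target density and any reversible, volume-preserving integrator. Assume that \(L\) is independent of the state and satisfies \eqref{eq:hyp}, and that \(\mu=\E(\Delta H)<\infty\). Then
\[
1-\E(a)\le(1+\delta)\,R\Big(\frac{\mu}{1+\delta}\Big).
\]
In particular, \(\E(a)\ge1-R(\mu)\) when \(L\) is geometric on \(\{0,1,\dots\}\).
\end{theorem}

The proof rests on the following lemma. It provides a positive definite minorant for a linear combination of the three integrands in Lemma~\ref{le:sym}.

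\begin{lemma}\label{le:minorant}
Fix \(D>0\), and put \(Z=Z_D\), \(\gamma=r_D-\mu_D/Z\) and
\[
F(y)=\gamma\cosh y-\sinh|y|+\frac2Z\,y\sinh y.
\]
There are positive numbers \(t_j,\lambda_j\), \(j\ge1\), with \(\sum_j\lambda_j=\gamma\), such that
\[
F(y)\ge k(y):=\sum_{j\ge1}\lambda_j\cos(t_jy),\qquad y\in\R,
\]
with equality for \(|y|\le D\). Moreover \(\int_0^{D/2}\cosh y\,\cos(t_jy)\,dy=0\) for each \(j\).
\end{lemma}
\emph{Proof.} Let \(s=D/2\) and \(\vartheta=\tanh s\). We shall expand \(F\) on \([0,s]\), and then propagate the comparison to the whole line by means of a delay equation.

\emph{Step 1: the delay equation.} For an even continuous function \(f\) and \(y\ge0\), set
\[
(Tf)(y)=f(y+s)-f(y-s)-\vartheta\int_0^y\big(f(x+s)+f(x-s)\big)\,dx,
\]
so that \((Tf)(0)=0\). If \(f(y)=\cosh(\zeta y)\) with \(\zeta\) complex, the addition formulas give
\begin{equation}\label{eq:symbol}
(Tf)'(y)=2\big(\zeta\sinh(\zeta s)-\vartheta\cosh(\zeta s)\big)\cosh(\zeta y).
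\end{equation}
Taking \(\zeta=1\) we see that \(T\) annihilates \(\cosh y\). Differentiating \eqref{eq:symbol} with respect to \(\zeta\) at \(\zeta=1\), we obtain
\[
(Tf)'(y)=\frac{Z\cosh y}{\cosh s}\qquad\mbox{for }f(y)=y\sinh y.
\]
For \(f(y)=\sinh|y|\), a direct computation gives \((Tf)'(y)=2\cosh y/\cosh s\) if \(0\le y<s\), and \((Tf)'(y)=0\) if \(y>s\). Consequently
\begin{equation}\label{eq:TF}
TF=0\ \mbox{ on }[0,s],\qquad TF\ge0\ \mbox{ on }[0,\infty).
\end{equation}
In particular \((TF)'(0)=0\), which means that \(F'(s)=\vartheta F(s)\).

\emph{Step 2: the expansion.} Consider the regular Sturm--Liouville problem
\[
-f''=\Lambda f\ \mbox{ on }[0,s],\qquad f'(0)=0,\qquad f'(s)=\vartheta f(s).
\]
Since \(\zeta\tanh(\zeta s)\) is strictly increasing for \(\zeta\ge0\), the only nonpositive eigenvalue is \(-1\), with eigenfunction \(\cosh y\). The other eigenfunctions are \(e_j(y)=\cos(t_jy)\), where the \(t_j\sim\pi j/s\) are the positive roots of
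\begin{equation}\label{eq:roots}
t\sin(ts)+\vartheta\cos(ts)=0.
\end{equation}
The eigenfunctions form an orthogonal basis of \(L^2(0,s)\), which gives the last assertion of the lemma.

The coefficient of \(\cosh y\) in the expansion of \(F\) vanishes. Indeed \(\gamma Z=\cosh D-1-\mu_D/2\), while
\begin{equation}\label{eq:integrals}
\begin{gathered}
\int_0^s\cosh^2y\,dy=\frac Z4,\qquad
\int_0^s\sinh y\cosh y\,dy=\frac{\cosh D-1}4,\\
\int_0^sy\sinh y\cosh y\,dy=\frac{Z\mu_D}{16}.
\end{gathered}
\end{equation}
To find the other coefficients, note that \(F''=F+(4/Z)\cosh y\) on \((0,s)\), that \(F'(0+)=-1\), and that \(F\) and \(e_j\) satisfy the same boundary condition at \(s\). Hence
\[
(1+t_j^2)\int_0^sFe_j\,dy=\int_0^s(F''e_j-Fe_j'')\,dy=\big[F'e_j-Fe_j'\big]_{0+}^{s}=1,
\]
and the coefficient of \(e_j\) is
\[
\lambda_j=\Big((1+t_j^2)\int_0^se_j^2\,dy\Big)^{-1}>0.
\]
As \(\lambda_j=\mathcal O(j^{-2})\), the series \(k\) converges uniformly on \(\R\). Its sum is even and continuous, and agrees with \(F\) on \([-s,s]\). At \(y=0\) this gives \(\sum_j\lambda_j=\gamma\).

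\emph{Step 3: the comparison.} By \eqref{eq:symbol} with \(\zeta=it_j\) and \eqref{eq:roots}, \(Te_j=0\), and therefore \(Tk=0\). The difference \(g=F-k\) thus vanishes on \([-s,s]\) and satisfies \(Tg=TF\ge0\). Suppose that \(g\ge0\) on \([-s,(2n-1)s]\) for some integer \(n\ge1\), and let \(u(y)=g(y+s)\). For \(0\le y\le2ns\) we have \(g(y-s)\ge0\), so that \(Tg\ge0\) implies
\begin{equation}\label{eq:gronwall}
u(y)\ge\vartheta\int_0^yu(x)\,dx.
\end{equation}
It follows that \(e^{-\vartheta y}\int_0^yu\,dx\) is nondecreasing, hence nonnegative, and then \(u\ge0\) by \eqref{eq:gronwall}. Thus \(g\ge0\) on \([-s,(2n+1)s]\). By induction and evenness, \(g\ge0\) on \(\R\).

Finally, for \(0\le y\le s\), \eqref{eq:TF} shows that \eqref{eq:gronwall} is an equality. Then \(u=0\) on \([0,s]\), and \(g=0\) on \([-D,D]\). \(\square\)
\smallskip

\emph{Proof of Theorem~\ref{th:main}.} Integrating \(F\ge k\) against any admissible \(m\) with \(\mu(m)<\infty\), we find
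\begin{equation}\label{eq:key}
r(m)\le r_D+\frac{\mu(m)-\mu_D}{Z_D}-\sum_{j\ge1}\lambda_j\,\widehat m(t_j),\qquad D>0.
\end{equation}
For the measure \eqref{eq:m}, Lemma~\ref{le:pos} shows that the sum is at least \(-\delta\gamma\), and so \(r\le(1+\delta)\gamma+\mu/Z_D\). If \(\mu>0\), choose \(D\) with \(\mu_D=\mu/(1+\delta)\); the right-hand side then equals \((1+\delta)r_D\). If \(\mu=0\), then \(r=0\) by \eqref{eq:rmu}. \(\square\)
\smallskip

The theorem remains valid if the step-length is also random, independently of \(L\) and \(z\), because admissibility and the inequality \(\widehat m\ge-\delta\) are preserved by averaging.

We next identify a law for which equality holds. Let
\begin{equation}\label{eq:nu}
\nu_D(dy)=\frac2{Z_D}\cosh y\;{\bf 1}_{\{|y|\le D/2\}}\,dy,\qquad m_D=\nu_D*\nu_D.
\end{equation}

\begin{lemma}\label{le:extremal}
The measure \(m_D\) is admissible, \(\widehat m_D\ge0\), \(\mu(m_D)=\mu_D\) and \(r(m_D)=r_D\).
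\end{lemma}
\emph{Proof.} By \eqref{eq:integrals}, \(\nu_D\) is admissible and \(\mu(\nu_D)=\mu_D/2\). Since \(e^ym_D(dy)\) is the convolution square of the probability measure \(e^y\nu_D(dy)\), the measure \(m_D\) is admissible and \(\mu(m_D)=\mu_D\). Clearly \(\widehat m_D=\widehat\nu_D^{\,2}\ge0\). By Lemma~\ref{le:minorant}, \(F=k\) on the support of \(m_D\) and \(\widehat\nu_D(t_j)=0\) for all \(j\). Therefore \eqref{eq:key} is an equality in which the sum vanishes. \(\square\)
\smallskip

In other words, the extremal energy error is the sum of two independent variables with the density
\begin{equation}\label{eq:density}
\frac{1+e^x}{2Z_D},\qquad -D\le x\le D.
\end{equation}

\subsection{Comparison with the normal formula}

Although the extremal law is far from normal, its acceptance rate is close to \eqref{eq:normal}; see Table~\ref{tab:values}.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
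\(D\)&0.5&1&2&3&4\\
\(\mu=\mu_D\)&0.084&0.338&1.385&3.101&5.238\\ \hline
Normal formula \eqref{eq:normal}&0.838&0.681&0.405&0.213&0.106\\
Lower bound \(1-R(\mu)\)&0.834&0.673&0.386&0.184&0.076\\
Lower bound from \eqref{eq:old}&0.797&0.600&0.264&0.069&0.010
\end{tabular}
\caption{Predicted and guaranteed acceptance rates.}\label{tab:values}
\end{table}

\begin{theorem}\label{th:compare}
The function \(R\) is increasing and concave, and for every \(\mu>0\)
\[
R_0(\mu)<R(\mu)\le\min\big(\sqrt{\mu/3},\ 1.04\,R_0(\mu)\big).
\]
Thus, under the hypotheses of Theorem~\ref{th:main}, \(1-\E(a)\le1.04\,(1+\delta)R_0(\mu)\).
\end{theorem}
\emph{Proof.} Applying \eqref{eq:key} to the measures of Lemma~\ref{le:extremal}, we see that \(R\) is the minimum over \(D\) of the affine functions \(r_D+(\mu-\mu_D)/Z_D\). Hence \(R\) is increasing and concave, with \(R'(\mu_D)=1/Z_D\). Also \(R<1\), because \(r(m)<1\) for every admissible \(m\).

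An energy error with law \({\cal N}(\mu,2\mu)\) corresponds to the admissible measure \(m=e^{-\mu/4}{\cal N}(0,\mu/2)\), for which \(\widehat m>0\). Then \eqref{eq:key} gives \(R_0<R\).

For the upper bounds we first show that \(x\mapsto R(x^2)\) is concave. At \(x=\sqrt{\mu_D}\) its derivative is \(2\sqrt{\mu_D}/Z\), whose square is \(8N/Z^3\); here \(Z=Z_D\) and \(N=D\cosh D-\sinh D\). This quantity decreases with \(D\), since
\begin{eqnarray*}
3NZ'-N'Z&=&3D\cosh D-(3+D^2)\sinh D+D(2+\cosh2D)-\tfrac32\sinh2D\\
&=&\sum_{n\ge3,\ n\ {\rm odd}}(n-3)(2^{n-1}-n+1)\frac{D^n}{n!}\ \ge\ 0.
\end{eqnarray*}
Therefore \(R(x^2)\) lies below each of its tangents,
\[
R(x^2)\le\ell_D(x):=r_D-\frac{2\mu_D}{Z_D}+\frac{2\sqrt{\mu_D}}{Z_D}\,x,
\]
and letting \(D\downarrow0\) gives \(R(x^2)\le\ell_0(x):=x/\sqrt3\).

The function \(1.04\erf(x/2)\) is concave for \(x\ge0\), so it dominates an affine function on an interval as soon as it does so at both ends. Table~\ref{tab:check} carries out this check on nine intervals that cover \([0,3]\). For \(x\ge3\) we have \(1.04\erf(x/2)>1>R(x^2)\). \(\square\)

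\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|cc|cc}
Interval&\(D\)&Upper bound for \(\ell_D\)&\multicolumn{2}{c|}{Its end values}&\multicolumn{2}{c}{\(1.04\erf(x/2)\)}\\ \hline
\([0,0.4]\)&0&\(0.5774x\)&0&0.2310&0&0.2316\\
\([0.4,0.8]\)&1&\(0.0165+0.5348x\)&0.2305&0.4444&0.2316&0.4455\\
\([0.8,1.1]\)&1.6&\(0.0650+0.4719x\)&0.4426&0.5841&0.4455&0.5858\\
\([1.1,1.4]\)&2.1&\(0.1390+0.4041x\)&0.5836&0.7048&0.5858&0.7049\\
\([1.4,1.6]\)&2.5&\(0.2195+0.3447x\)&0.7021&0.7711&0.7049&0.7717\\
\([1.6,1.8]\)&2.9&\(0.3142+0.2851x\)&0.7704&0.8274&0.7717&0.8287\\
\([1.8,2.1]\)&3.3&\(0.4161+0.2289x\)&0.8282&0.8968&0.8287&0.8969\\
\([2.1,2.5]\)&3.9&\(0.5663+0.1567x\)&0.8954&0.9581&0.8969&0.9598\\
\([2.5,3]\)&5&\(0.7824+0.0692x\)&0.9554&0.9900&0.9598&1.0047
\end{tabular}
\caption{The check in the proof of Theorem~\ref{th:compare}. The values of the affine functions are rounded up and those of \(1.04\erf(x/2)\) are rounded down.}\label{tab:check}
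\end{table}

As \(\mu\downarrow0\), the normal formula gives \(r\sim\sqrt{\mu/\pi}\), our bound is \(R(\mu)\sim\sqrt{\mu/3}\), and \eqref{eq:old} allows \(r\sim\sqrt{\mu/2}\). At the value \(\mu\approx0.41\), which corresponds to the \(65\%\) acceptance rate recommended by \citet{beskos}, a geometric \(L\) guarantees \(64\%\) for every target. Note that the factor \(1.04\) refers to the rate of \emph{rejection}. As \(\mu\uparrow\infty\), \eqref{eq:param} gives \(1-R(\mu)\sim4e^{-1-\mu/2}\), which is much smaller than \eqref{eq:normal}.

\subsection{Product targets and long integration legs}

Inequality \eqref{eq:key} applies whenever the sign of \(\widehat m\) can be controlled. Here are two more instances.

\begin{theorem}\label{th:other}
Consider HMC at stationarity in the setting of Section~\ref{sec:hmc}.
\begin{itemize}
\item[(i)] Suppose that the target is the product of an even number of copies of one distribution, and that the same mass matrix and integrator are applied to each copy. Then, for any law of \(L\), deterministic or not, \(r\le R(\mu)\) whenever \(\mu<\infty\).
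\item[(ii)] Fix the target and \(\psi\). Let \(L_n\) be uniform on an interval of integers whose length tends to infinity, and let \(\mu^{(n)}\), \(r^{(n)}\) be the corresponding expected energy errors and rejection rates. If \(\mu^{(n)}\to\mu\in(0,\infty)\), then \(\limsup_nr^{(n)}\le R(\mu)\).
\end{itemize}
\end{theorem}
\emph{Proof.} (i) Given \(L\), the energy error is the sum of two independent and identically distributed energy errors. Thus \(m=m_1*m_1\) with \(m_1\) even, and \(\widehat m=\widehat m_1^{\,2}\ge0\). Average over \(L\) and conclude as in Theorem~\ref{th:main}.

(ii) We have \(\E(\cos(L_n\alpha))\to0\) for \(0<|\alpha|\le\pi\). By \eqref{eq:spectral}, the corresponding transforms \(\widehat m(t)\) converge to \(\sigma_t(\{0\})\ge0\) for each \(t\). Take \(D\) with \(\mu_D=\mu\) and pass to the limit in \eqref{eq:key}, using \(|\widehat m|\le1\) and \(\sum_j\lambda_j<\infty\). \(\square\)
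\smallskip

Item (i) is a non-asymptotic companion to the limit theorem of \citet{beskos}, valid already for two factors. Item (ii) covers, for example, a number of time-steps that varies by \(\pm5\%\) around a value tending to infinity.

The argument is not confined to HMC. For random walk Metropolis with Gaussian increments \(\eta\), put \(\Delta H=V(\theta+\eta)-V(\theta)\). The involution \((\theta,\eta)\mapsto(\theta+\eta,-\eta)\) shows that \(m\) is admissible. Moreover \(\widehat m(t)\) is the inner product of \(\pi^{(1-it)/2}\) with its convolution by a Gaussian, and this is nonnegative. Hence \(r\le R(\mu)\) for that algorithm too, at stationarity and for every positive target density with \(\mu<\infty\).

\section{The bound cannot be improved}\label{sec:sharp}

Lemma~\ref{le:extremal} provides an extremal measure, but it is not clear that any integrator used in practice can produce it. We now construct targets for which this happens in the limit. The mass matrix is the identity throughout.

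\subsection{Three-stage integrators}

We use the integrators compared by \citet{calvo}. A \emph{kick} of length \(t\) is the update \(p\leftarrow p-t\nabla V(\theta)\), and a \emph{drift} is \(\theta\leftarrow\theta+tp\). One time-step of length \(\epsilon\) alternates four kicks and three drifts, beginning with a kick, of successive lengths
\begin{equation}\label{eq:three}
(\tfrac12-b)\epsilon,\quad c\epsilon,\quad b\epsilon,\quad(1-2c)\epsilon,\quad b\epsilon,\quad c\epsilon,\quad(\tfrac12-b)\epsilon,
\end{equation}
where \(1/3\le b<1/2\) and \(1/b+1/c=6\). For \(b=1/3\) this amounts to three leapfrog steps of length \(\epsilon/3\), and \(b\approx0.381\) gives the method of \citet{blanes}.

The relation between \(b\) and \(c\) ensures that, on the harmonic oscillator, there is a step-length for which the integrator is minus the identity \citep{campos}. We need to know where the internal stages are in that case. Put
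\[
h=(bc)^{-1/2},\qquad\kappa=\frac1{2b}-1\in(0,\tfrac12],\qquad\varrho=(1-\kappa)^2+\frac cb.
\]

\begin{lemma}\label{le:resonance}
For \(V(\theta)=|\theta|^2/2\) and \(\epsilon=h\), one time-step maps \((\theta,p)\) to \((-\theta,-p)\), and the two inner kicks take place at the points \(\pm(1-\kappa)\theta+\sqrt{c/b}\,p\). Furthermore \(h\le3\) and \(\varrho>1\).
\end{lemma}
\emph{Proof.} The seven substeps produce, alternately, the momenta and positions
\begin{gather*}
p-(\tfrac12-b)h\theta,\qquad(1-\kappa)\theta+chp,\qquad-bh\theta,\qquad-(1-\kappa)\theta+chp,\\
-p-(\tfrac12-b)h\theta,\qquad-\theta,\qquad-p,
\end{gather*}
and \(ch=\sqrt{c/b}\). Next, \(h^2=9-(3-1/b)^2\le9\). Finally \(c/b=(1+\kappa)/(2-\kappa)>(1+\kappa)/2\), so that \(\varrho>1+(1-\kappa)(\frac12-\kappa)\ge1\). \(\square\)
\smallskip

In high dimension, the inequality \(\varrho>1\) means that the inner kicks occur on a sphere that the target almost never visits. We may alter the force there without any noticeable change in the target.

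\subsection{A family of targets}

Fix \(1<\varrho_1<\varrho_2<\varrho\) and a smooth function \(\chi:\R\to[-\kappa,1]\) that equals \(1\) on \((-\infty,\varrho_1]\) and \(-\kappa\) on \([\varrho_2,\infty)\). Let \(G:\R\to\R\) be smooth, with \(G,G',G''\) bounded. For \(\theta=(x,v)\in\R^n\times\R^K\) and a step-length \(\epsilon\), set \(\omega=h/\epsilon\) and
\begin{equation}\label{eq:target}
V(x,v)=\frac12\sum_{j=1}^nj^2x_j^2+\frac12|\omega v|^2+G(\xi)\,\chi\Big(\frac{|\omega v|^2}{K}\Big),\qquad
\xi=\frac1{\sqrt n}\sum_{j=1}^njx_j.
\end{equation}
The first sum, which we call \(V_0(x)\), is the Gaussian test problem of \citet{blanes} and \citet{calvo}. The block \(v\) serves to distinguish the inner kicks from the outer ones.

Where \(\chi'\) or \(\chi''\) is nonzero, \(|\omega v|^2\le\varrho_2K\). It follows that, in the variables \((jx_j,\omega v)\), the Hessian of \(V\) is
\begin{equation}\label{eq:hessian}
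I+\chi\,G''(\xi)\,ee^T+\mathcal O(K^{-1/2})
\end{equation}
uniformly in \(\theta\), where \(e\) is a unit vector in the first block. Hence, for fixed \(n\), for \(\epsilon\) small and then \(K\) large, the Hessian in the original variables satisfies
\begin{equation}\label{eq:stable}
\epsilon^2\sup_\theta\|\nabla^2V(\theta)\|\le10.
\end{equation}
The step-length is thus moderate. For comparison, the linear stability limit for this quantity is \(36\) when \(b=1/3\), and exceeds \(16\) for all six integrators tested by \citet{calvo}.

\begin{lemma}\label{le:limit}
Let \(\tau\ge0\) be independent of the state, with \(\E(\tau^4)<\infty\), and apply \(L=\lfloor\tau/\epsilon\rfloor\) time-steps of \eqref{eq:three} to \eqref{eq:target}. Then, at stationarity and for every Lipschitz function \(f\),
\begin{equation}\label{eq:limit}
\lim_{\epsilon\downarrow0}\lim_{K\uparrow\infty}\E\big(f(\Delta H)\big)
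=\frac{\E\big(e^{-G(X)}f(G(X')-G(X))\big)}{\E\big(e^{-G(X)}\big)},
\end{equation}
where, given \(\tau\), the variables \(X,X'\) are jointly normal, each of law \({\cal N}(0,1)\), with correlation \(n^{-1}\sum_{j=1}^n\cos(j\tau)\).
\end{lemma}
\emph{Proof.} Write \(W\) for the last term in \eqref{eq:target}, and \(\prob_0\), \(\E_0\) for probabilities and expectations when the initial state has the Gaussian law corresponding to \(G=0\). Then
\[
\E(f(\Delta H))=\E_0\big(e^{-W}f(\Delta H)\big)/\E_0\big(e^{-W}\big),\qquad|W|\le\sup|G|.
\]
Let \(A\) be the matrix of one time-step when \(G=0\). It acts as \(-I\) on \((v,p_v)\), by Lemma~\ref{le:resonance}. On each pair \((jx_j,p_j)\) and for \(\epsilon\) small, it is a rotation conjugated by a diagonal matrix that tends to the identity as \(\epsilon\downarrow0\) \citep{blanes}. So the powers of \(A\) are bounded, uniformly in \(K\) and in small \(\epsilon\).

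\emph{The limit \(K\uparrow\infty\).} Consider the event
\[
\Omega_K=\Big\{|\omega v|^2<\varrho_1K,\quad\big|\pm(1-\kappa)\omega v+\sqrt{c/b}\,p_v\big|^2>\varrho_2K\ \mbox{ for both signs}\Big\}.
\]
Under \(\prob_0\), the first squared norm is chi-squared with \(K\) degrees of freedom, and each of the other two is \(\varrho\) times such a variable. Hence \(\prob_0(\Omega_K^c)\) decays exponentially in \(K\).

On \(\Omega_K\), Lemma~\ref{le:resonance} and induction over the substeps show that the factor \(\chi\) is locally constant at every kick. It equals \(1\) at the outer kicks and \(-\kappa\) at the inner kicks. The force on \(v\) is then \(-\omega^2v\), and each time-step merely changes the sign of \((v,p_v)\), which preserves the conditions defining \(\Omega_K\). The variables \(\tilde z=(x,p_x)\) therefore evolve by a map \(\tilde\psi\) that does not depend on \(K\). This map is given by \eqref{eq:three}, with the potential \(V_0+G(\xi)\) in the outer kicks and \(V_0-\kappa G(\xi)\) in the inner kicks. On \(\Omega_K\) the energy error equals
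\[
\tilde\Delta=\tilde H(\tilde\psi^L(\tilde z))-\tilde H(\tilde z),\qquad\tilde H=\tfrac12|p_x|^2+V_0(x)+G(\xi).
\]

To deal with \(\Omega_K^c\), note that for fixed \(n\) and \(\epsilon\) the gradient of \(W\) is bounded uniformly in \(K\). Hence \(|\psi(z)-Az|\le C\), and then
\[
|\psi^L(z)|\le C(|z|+L),\qquad|\Delta H|\le C(1+|z|^2+L^2),
\]
with constants independent of \(K\). The same estimate holds for \(\tilde\Delta\). Both variables have second moments \(\mathcal O(K^2)\), and by the Cauchy--Schwarz inequality \(\Omega_K^c\) does not contribute in the limit. The inner limit in \eqref{eq:limit} is therefore
\begin{equation}\label{eq:inner}
\E_0\big(e^{-G(\xi)}f(\tilde\Delta)\big)/\E_0\big(e^{-G(\xi)}\big).
\end{equation}

\emph{The limit \(\epsilon\downarrow0\).} Over one step of \(\tilde\psi\), the total weight of the force due to \(G\) is \((1-2b)-2b\kappa=0\). Since all forces are Lipschitz,
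\[
\tilde\psi(\tilde z)=\tilde z+\epsilon\big(p_x,-\nabla V_0(x)\big)+\mathcal O\big(\epsilon^2(1+|\tilde z|)\big).
\]
Thus \(\tilde\psi\) is a consistent integrator for the harmonic oscillators with potential \(V_0\), and \(\tilde\psi^L(\tilde z)\) converges to their exact solution at time \(\tau\). That solution conserves \(|p_x|^2/2+V_0\), and so
\[
\tilde\Delta\to G(\xi_\tau)-G(\xi),\qquad\xi_\tau=\frac1{\sqrt n}\sum_{j=1}^n\big(jx_j\cos(j\tau)+p_j\sin(j\tau)\big).
\]
The map \(\tilde\psi\) differs from the corresponding block of \(A\) by at most \(C\epsilon\). This gives \(|\tilde\Delta|\le C(1+|\tilde z|^2+\tau^2)\) with \(C\) independent of \(\epsilon\), and dominated convergence applies in \eqref{eq:inner}. Under \(\prob_0\), the pair \((\xi,\xi_\tau)\) has the law of \((X,X')\). \(\square\)

\subsection{Attainable acceptance rates}

We fix \(b\in[1/3,1/2)\) and consider samplers that apply \eqref{eq:three} to a smooth potential, in any dimension, with a step-length satisfying \eqref{eq:stable}. A pair \((\mu,r)\) is \emph{attainable} in a class of such samplers if it is the limit of the stationary values of \((\E(\Delta H),1-\E(a))\) along a sequence in the class.

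\begin{theorem}\label{th:sharp}
For every \(b\in[1/3,1/2)\) and \(\mu>0\):
\begin{itemize}
\item[(i)] With \(L\) geometric, \((\mu,r)\) is attainable if and only if \(0\le r\le R(\mu)\).
\item[(ii)] If \(\mu\le1/2\), then \((\mu,R(\mu))\) is attainable with \(L\) geometric and strongly log-concave targets.
\item[(iii)] The pair \((\mu,R(\mu))\) is attainable with \(L\) deterministic and targets that are products of two identical factors.
\item[(iv)] With \(L\) deterministic and no product structure required, the pair \((\mu,r)\) with \(2r\artanh r=\mu\) is attainable. For this pair, \(r>R(\mu)\).
\end{itemize}
\end{theorem}
\emph{Proof.} (i) Necessity follows from Theorem~\ref{th:main} and the continuity of \(R\). For sufficiency, let \(\tau\) be exponential with mean one, so that \(\lfloor\tau/\epsilon\rfloor\) is geometric. As \(n\uparrow\infty\), the correlation in Lemma~\ref{le:limit} tends to zero for almost every \(\tau\). Since \(G\) is bounded and continuous, the right-hand side of \eqref{eq:limit} tends to \(\E(f(\Delta_G))\), where
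\[
\Delta_G=G(Y')-G(Y).
\]
Here \(Y'\) has the standard normal density \(\varphi\), \(Y\) has density proportional to \(e^{-G}\varphi\), and the two are independent. Taking \(f(x)=x\) and \(f(x)=\min(1,e^{-x})\), we see that the pair \((\mu_G,r_G)\) associated with the energy error \(\Delta_G\) is attainable.

Choose \(D\) with \(\mu_D=\mu\) and define \(G_*:\R\to(-D,D)\) by
\begin{equation}\label{eq:G}
G_*(\xi)+e^{G_*(\xi)}=\cosh D+Z_D\big(2\Phi(\xi)-1\big).
\end{equation}
This function is smooth and increasing, with bounded derivatives, and \(G_*(Y')\) has the density \eqref{eq:density}. The density of \(G_*(Y)\) is then proportional to \(e^{-x}(1+e^x)=1+e^{-x}\), so that \(-G_*(Y)\) also has the density \eqref{eq:density}. By Lemma~\ref{le:extremal}, \((\mu_{G_*},r_{G_*})=(\mu,R(\mu))\).

Now let \(0<r<R(\mu)\). Choose \(\xi_0\) with \(1-\Phi(\xi_0)<r\), and a smooth nondecreasing function \(G_1\) equal to \(0\) for \(\xi\le\xi_0\) and to \(1\) for \(\xi\ge\xi_0+1\). For \(0\le u\le1\), the function \(G_u=(1-u)G_*+uG_1\) is nonconstant. For \(\lambda>0\),
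\[
\mu_{\lambda G_u}=\lambda\left(\int G_u\varphi\,d\xi-\frac{\int G_ue^{-\lambda G_u}\varphi\,d\xi}{\int e^{-\lambda G_u}\varphi\,d\xi}\right).
\]
The expression in brackets vanishes at \(\lambda=0\), and its derivative with respect to \(\lambda\) is a positive variance. So there is a unique \(\lambda(u)\) with \(\mu_{\lambda(u)G_u}=\mu\), and it depends continuously on \(u\). The rejection rate \(r_{\lambda(u)G_u}\) equals \(R(\mu)\) at \(u=0\). At \(u=1\) it is less than \(r\), because a positive energy error then requires \(Y'>\xi_0\). It therefore takes the value \(r\) at some \(u\). The case \(r=0\) follows because the attainable pairs form a closed set.

(ii) Since \(-1/2\le\chi\le1\), \eqref{eq:hessian} shows that \(V\) is strongly convex for large \(K\) provided that \(\inf G''>-1\) and \(\sup G''<2\). We check this for \(G=G_*\). As \(\mu_{5/4}>1/2\), we have \(D<5/4\) and \(Z=Z_D<2.9\). Consequently \(Z|\xi|\varphi(\xi)<0.71\) and \(4Z^2\varphi(\xi)^2<5.4\). Differentiating \eqref{eq:G} twice,
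\[
-G''=\frac{2Z\xi\varphi}{1+e^G}+\frac{4Z^2\varphi^2e^G}{(1+e^G)^3}.
\]
In particular \(G''<1.42\) everywhere. For \(\xi\le0\), the inequality \(e^G/(1+e^G)^3\le4/27\) gives \(-G''\le0.8\). For \(\xi\ge0\), put \(w=Z\xi\varphi(\xi)\in[0,0.71]\). From \(G\le e^G-1\), \(\Phi(\xi)-1/2\ge\xi\varphi(\xi)\) and \eqref{eq:G} we get \(e^G\ge1+w\), and hence
\[
-G''\le\frac{2w}{2+w}+\frac{5.4\,(1+w)}{(2+w)^3}.
\]
The right-hand side is less than \(1\) exactly when \(1.4w+2w^2+w^3<2.6\), and this holds on the whole compact interval \([0,0.71]\).

(iii) Take \(n=1\) and \(\tau=\pi\) in Lemma~\ref{le:limit}, so that \(X'=-X\). For odd \(G\), the limit of \(\Delta H/2\) is \(-G(Y)\), with \(Y\) as above. Choose
\[
\sinh G(\xi)=\sinh(D/2)\,\big(2\Phi(\xi)-1\big).
\]
Then the law of \(-G(X)\) is proportional to \(\nu_D\), and that of \(-G(Y)\) is \(e^y\nu_D(dy)\). For two independent copies of the target, \(\Delta H/2\) converges in law to \(e^ym_D(dy)\), and the means converge too. Apply Lemma~\ref{le:extremal}.

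(iv) Again take \(n=1\) and \(\tau=\pi\), now with \(G(\xi)=\ell\tanh(j\xi)\) and \(\ell=\artanh r\). As \(j\uparrow\infty\), the bounded variable \(-2G(Y)\) converges in law to one that takes the values \(\pm2\ell\) with probabilities proportional to \(e^{\pm\ell}\). Its rejection rate is \(\tanh\ell=r\) and its mean is \(2\ell\tanh\ell=\mu\). Finally, \eqref{eq:old} is strict for \(m_D\), so that \(R(\mu)<r\). \(\square\)
\smallskip

Items (i) and (iii) show that Theorem~\ref{th:main} with \(\delta=0\) and Theorem~\ref{th:other}(i) are sharp. Item (iv) shows that their hypotheses cannot simply be dropped. The examples are tuned to the step-length and become increasingly ill conditioned as \(\epsilon\downarrow0\). We do not claim that \(R\) is optimal for targets with a fixed condition number, or for log-concave targets when \(\mu>1/2\), nor that the dependence on \(\delta\) in Theorem~\ref{th:main} is optimal.

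\section{Conclusions}

For HMC at stationarity with a geometric number of time-steps, we have found exactly what the expected energy error \(\mu\) implies about the acceptance rate when the target is unrestricted: the closure of the set of possible values is given by \(1-R(\mu)\le\E(a)\le1\). The normal formula may therefore be arbitrarily pessimistic, but the true rejection rate never exceeds \(1.04\) times its prediction. With this randomization, an integrator that achieves a given value of \(\mu\) is guaranteed essentially the rejection rate promised by Gaussian theory, or a better one, whatever the target and the dimension. With a deterministic number of time-steps, the same guarantee holds for products of an even number of identical factors and is false in general.

\end{document}
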